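\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MB}{M_{\mathrm{Best}}}
\newcommand{\OO}{\mathcal{O}}
\allowdisplaybreaks

\begin{document}

\title{Hard Coclustering Attains the Bayesian Evidence\\ of Latent Variable Models in Large Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study what is lost when a graph is summarized by one hard coclustering instead of a Bayesian average over latent variables. We consider Boull\'e's MODL criterion, unchanged, on $n$ source and $n$ target vertices with $m=dn$ edges drawn from an arbitrary edge density. Against a Bayesian model with $k$ labels, the usual bound on the loss is of order $\log k$ per vertex, which in sparse graphs can exceed all that there is to gain. We prove that the loss is only $\OO(\log d+\log\log k)$ per vertex when the mutual information is bounded, small degrees are rare and $k\le n^{1/2-\varepsilon}$. For $d$ up to a constant times $\log n$, it follows that the best coclustering matches the evidence of every latent variable model of bounded contrast, whatever its dimension, within $\OO(\log d)$ nats per vertex. This rate is minimax optimal among all codes. The proof carries out bits-back coding inside the blockmodel: the clusters are made to fit the sampling noise just enough to refund the entropy of the posterior. An artificial graph shows that the optimal coclustering does fit noise, and can overstate its own mutual information by an arbitrarily large factor.
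\end{abstract}

\section{Introduction}
\label{secIntro}

Purchases, phone calls and word occurrences can all be recorded as the edges of a directed multigraph. Two kinds of model compete to describe such data. A \emph{coclustering} puts each source vertex and each target vertex in one cluster, and counts the edges between clusters. A \emph{latent variable model} gives each vertex a hidden position, such as a vector of memberships \cite{Airoldi} or a point of a Euclidean space \cite{Hoff}. It is scored by its \emph{evidence}, which is the likelihood averaged over all positions.

Boull\'e \cite{Boulle} selects a single coclustering, the maximum a posteriori (MAP) model of an exact, parameter-less criterion called MODL. He presents this choice as a difference from the Bayesian approaches, which work with the whole posterior. He proves that on a fixed set of vertices, as the number of edges grows, the optimal value of the criterion per edge tends to the entropy of the edge density. He also observes that large graphs are far from this limit, and studies the rate of convergence by experiment.

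In a sparse graph there is a reason to doubt the MAP approach. A few edges do not determine the position of a vertex. The evidence pays only for what the edges reveal about that position, whereas a hard coclustering pays for a complete label. With $k$ labels, the difference can be as large as $\log k$ per vertex. If the dimension of the latent space is comparable to the average degree, this is a constant per edge, which is the order of the whole compression gain.

We show that the best coclustering avoids nearly all of this loss. With $n$ vertices on each side and $m=dn$ edges, our results are the following.
\begin{enumerate}
\item For every edge density, we bound the excess of the MAP description length over that of all exchangeable Bayesian blockmodels with $k$ labels. The term $n\log k$ is replaced by $n\log\log k$, up to explicit terms that are small in the sparse regime (Theorem~\ref{thMain}).
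\item For $d$ up to a constant times $\log n$, the MAP coclustering competes with all latent variable models of bounded contrast. No smoothness or dimension bound is assumed. The competitor may be chosen after seeing the data, and its own description is free (Theorem~\ref{thLatent}).
\item If such a model generated the graph, the optimal value of the criterion equals its negative log-evidence up to $\OO(n\log d)$. No code has a better worst-case rate (Theorem~\ref{thRate}).
\item Optimal compression does not imply a faithful summary. The selected coclustering can report many times the mutual information that it really carries (Theorem~\ref{thExample}).
\end{enumerate}
All four statements concern the global minimum of the criterion, and not the heuristics that search for it.

We review earlier work in Section~\ref{secRelated} and define the criterion and its competitors in Section~\ref{secMODL}. The main theorems are stated in Section~\ref{secOptimality}, and an artificial graph is analyzed in Section~\ref{secArtificial}. Section~\ref{secConclusion} lists open questions. The proofs are gathered in the appendix.

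\section{Related Work}
\label{secRelated}

\subsection{Stochastic blockmodeling}
The likelihood behind MODL is that of the degree-corrected blockmodel \cite{Karrer}. Scoring one labeling instead of summing over all of them is also the principle of the integrated completed likelihood \cite{Biernacki,Come}. The two scores are known to be close when the model is well specified and the degrees are large enough for the posterior to concentrate on the true labels \cite{Bickel,Mariadassou}. We assume neither condition, and the coclustering that we construct is not an estimate of the true labels.

\subsection{Non-parametric approximation}
Blockmodels satisfy oracle inequalities for general exchangeable graphs \cite{Choi,Gao,Klopp}. The sharp versions contain a clustering term of order $n\log k$, which cannot be avoided when the aim is to estimate the edge probabilities. Our results show that it can be avoided when the aim is to compress.

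\subsection{Minimum description length based methods}
Peixoto developed description lengths close to MODL \cite{Peixoto13,Peixoto17}. He found empirically that non-overlapping groups describe most of the networks he examined at least as well as overlapping ones \cite{Peixoto15}. Peixoto and Kirkley compare blockmodels with the implicit models of other clustering methods \cite{Kirkley}. Our theorems give a guarantee of this kind against competitors whose latent variables are integrated out.

Universal graph codes are known for blockmodels with boundedly many blocks \cite{Bhatt}, and for local weak limits and fixed graphons \cite{Delgosha}. For a fixed graphon and growing degree, the cost of the labels is $o(m)$, so our question does not arise. Here the kernel may depend on $n$ in any way.

\subsection{Bits-back coding and hashing}
For a single parameter, a well designed two-part code is nearly as short as a mixture code \cite{WallaceFreeman,Barron,Li}. Applied to the vector of all positions, this gives a codebook of vectors, which is not a coclustering.

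Bits-back coding, due to Wallace \cite{Wallace} and to Hinton and van Camp \cite{Hinton}, recovers the posterior entropy by letting the choice of the latent variables carry another message. It needs a special decoder, which recomputes the posterior. We use the same idea, but obtain the refund within a fixed two-part criterion. Our rounding step is related to the representations of a partition function by randomly perturbed maxima \cite{Hazan} and by optimization under hash constraints \cite{Ermon}. The reduction from a general latent space to a finite one is a soft covering argument in the spirit of \cite{Han}.

\section{MODL Criterion and Bayesian Evidence}
\label{secMODL}

\subsection{Basic Notions}
Let $S$ and $T$ be disjoint sets of $n\ge4$ source and target vertices, and let $V=S\cup T$. A multigraph $G$ is a sequence of $m=dn$ edges in $S\times T$, with $d\ge2$. An \emph{edge density} is a probability distribution $p$ on $S\times T$. As in \cite{Boulle}, the edges are independent draws from $p$, and $I(V_S;V_T)$ is the mutual information between the two ends of an edge.

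We write $p_v$ for the probability that an edge is incident to $v$, and $p(\cdot|v)$ for the law of its other end. Let
\begin{equation}
\kappa_v=\log n-H(p(\cdot|v)),\qquad \kappa=\frac1{2n}\sum_{v\in V}\kappa_v ,
\end{equation}
with $\kappa_v=0$ if $p_v=0$. When the marginals of $p$ are uniform, $\kappa=I(V_S;V_T)$. Logarithms are natural unless marked otherwise, $x_+=\max(x,0)$ and $[k]=\{1,\dots,k\}$. The constant $C$ may change from line to line.

\smallskip
\begin{definition}
A \emph{block density} for a labeling $z$ of $V$ is an edge density of the form $q_{ij}=\theta_i\theta_j\,\omega(z_i,z_j)$, with nonnegative factors. For a sequence $E$ of edges, $L_E(z)$ is the minimum of $-\sum_{e\in E}\log q_e$ over the block densities for $z$.
\end{definition}
\smallskip

The minimum is attained by the empirical frequencies of the coclusters and of the vertices within their clusters. Let $(i,j)$ be an edge chosen uniformly in $E$, and let hats denote the resulting empirical quantities. Then
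\begin{equation}
\label{eqL}
\begin{split}
L_E(z)/|E|&=\hat H(z_i,z_j)+\hat H(i|z_i)+\hat H(j|z_j)\\
&=\hat H(i)+\hat H(j)-\hat I(z_i;z_j).
\end{split}
\end{equation}
By definition, refining $z$ cannot increase $L_E(z)$, and $L_{E\cup E'}(z)\ge L_E(z)+L_{E'}(z)$.

\subsection{MODL Criterion for Graphs}
A coclustering $M$ partitions $S$ and $T$ into $k_S$ and $k_T$ clusters. Let $k_E=k_Sk_T$. Cluster $a$ has $n_a$ vertices and $m_a$ edges, cocluster $(a,a')$ has $m_{aa'}$ edges, and vertex $v$ has degree $m_v$. Let $B(n,k)$ be the number of partitions of $n$ elements into at most $k$ subsets. The criterion of \cite{Boulle} is
\begin{align}
c(M)={}&2\log n+\log B(n,k_S)+\log B(n,k_T)\notag\\
&+\log\binom{m+k_E-1}{k_E-1}+\log\frac{m!}{\prod_{a,a'} m_{aa'}!}\notag\\
&+\sum_a\log\binom{m_a+n_a-1}{n_a-1}\notag\\
&+\sum_a\log\frac{m_a!}{\prod_{v\in a}m_v!},\label{eqMODL}
\end{align}
where the sums run over both source and target clusters. It is a code length, so $\sum_G\sum_M e^{-c(M)}\le1$. We denote by $\MB$ a minimizer, and by $M_\emptyset$ the model with one cluster on each side.

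\smallskip
\begin{lemma}
\label{lemCriterion}
If $M$ is the coclustering defined by $z$, then
\begin{align*}
c(M)&\ge L_G(z)+\log B(n,k_S)+\log B(n,k_T),\\
c(M)&\le L_G(z)+n\log k_E+k_E\log(m+1)+Cn\log d.
\end{align*}
\end{lemma}

\subsection{Evidence of Bayesian Blockmodels}
An \emph{exchangeable Bayesian blockmodel} with $k$ labels first draws $z\in[k]^V$ from a prior invariant under the permutations of $S$ and of $T$. It then draws a block density for $z$ in any manner, and finally draws the edges from this density. Its evidence $P(G)$ is the total probability of $G$. All these evidences are controlled by one quantity,
\begin{equation}
Z_k(G)=k^{-2n}\sum_{z\in[k]^V}e^{-L_G(z)} .
\end{equation}

\begin{lemma}
\label{lemEvidence}
Every exchangeable Bayesian blockmodel with $k\le n$ labels satisfies $P(G)\le4^{5n}Z_{2k}(G)$ for all $G$.
\end{lemma}
\smallskip

Applying Lemma~\ref{lemCriterion} to the largest term of $Z_k(G)$ gives the usual comparison
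\begin{multline}
\label{eqUsual}
c(\MB)+\log Z_k(G)\\ \le2n\log k+k^2\log(m+1)+Cn\log d.
\end{multline}
Our aim is to remove the term $2n\log k$.

\section{Optimality of the MAP Coclustering}
\label{secOptimality}

\subsection{Comparison with the Evidence}
The main result is non-asymptotic and holds for every edge density.

\smallskip
\begin{theorem}
\label{thMain}
Let $G$ be drawn from an arbitrary edge density $p$. For all integers $2\le k\le n$ and $D\ge16$,
\begin{align}
\E\big(c(\MB)&+\log Z_k(G)\big)_+\notag\\
\le{}& CDn\,(\kappa+\log d+\log\log 3k)\notag\\
&+2\nu\log k+Ck^{2+4/D}\log m,\label{eqMain}
\end{align}
where $C$ is an absolute constant and $\nu=\sum_{v\in V}\min(1,2^De^{-mp_v/6})$.
\end{theorem}
\begin{IEEEproof}
Deferred to the appendix.
\end{IEEEproof}
\smallskip

The full price $\log k$ is now paid only through $\nu$, which counts the vertices of small expected degree. The last term is the cost of the table of edge counts. It is negligible for $k\le n^{1/2-\varepsilon}$ if $D$ is a large enough constant.

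For example, suppose that $\kappa$ is bounded, that all expected degrees are of order $\log n$, and that $k=\lfloor n^{0.49}\rfloor$. The bound (\ref{eqUsual}) is then of order $n\log n$, which is the order of $m$. The bound (\ref{eqMain}) is of order $n\log\log n$.

The proof uses no property of MODL other than the upper bound of Lemma~\ref{lemCriterion}. It therefore applies to any criterion that satisfies this bound.

\subsection{Construction of the Coclustering}
Let $\mu(z)\propto e^{-L_G(z)}$ be the posterior on labelings. The two-part length $L_G(z)+2n\log k$ exceeds $-\log Z_k(G)$ by exactly $\log(1/\mu(z))$. We look for a labeling that earns this amount back.

Each vertex sets aside a few of its edges, and every vertex receives an auxiliary label, its \emph{tag}. The posterior is computed from the other edges. The tags at the far ends of the reserved edges are then fresh random data. Where the posterior leaves many choices for a label, one of these choices is related by chance to such a tag, through a hash function common to all vertices. We make that choice. The reserved edges then fall into a small family of coclusters, which makes them cheaper to encode by about the required amount.

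The tags themselves cost a constant fraction of $\log k$ per vertex. One more reserved edge per vertex pays for them, because we can give the same tag to both ends of nearly all these edges. Algorithm~\ref{algRound} summarizes the construction.

\begin{algorithm}[!htb]
\caption{Bits-back rounding}
\label{algRound}
\begin{algorithmic}[1]
\STATE Reserve $D+1$ edges, numbered $0,\dots,D$, at each vertex that has enough edges
\STATE Form the posterior $\mu$ from the unreserved edges
\STATE Choose balanced tags $t_v$ that agree along the edges numbered $0$, up to inexpensive exceptions
\STATE Write each label of $[k]$ with $D$ digits
\FORALL{vertices $v$ and $l=1,\dots,D$}
\STATE $\lambda\leftarrow$ law under $\mu$ of digit $l$ of $z_v$, given the digits already chosen
\STATE $\tau\leftarrow$ tag at the far end of edge $l$ of $v$
\STATE Choose the digit $a$ that maximizes $\lambda(a)2^{g(a,\tau)}$, where $g$ counts the leading zeros of a hash of $a$ with key $\tau$ (take $g=0$ if $v$ has no reserved edges)
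\ENDFOR
\RETURN the coclustering defined by the pairs $(z_v,t_v)$
\end{algorithmic}
\end{algorithm}

\subsection{Arbitrary Latent Spaces}
\begin{definition}
A \emph{latent variable model of contrast $K$} is defined by:
\begin{itemize}
\item two probability spaces, from which the source and target vertices draw independent positions $x_v$,
\item positive weights $\theta_v$ and a measurable kernel $W$, such that $1\le\theta_i\theta_jW(x,y)\le K$ for all $i\in S$, $j\in T$, $x$ and $y$.
\end{itemize}
Given the positions, the edges are drawn from the density proportional to $\theta_i\theta_jW(x_i,x_j)$. The evidence $P(G)$ is the probability of $G$ averaged over the positions.
\end{definition}
\smallskip

Fix $K>1$ and $0<\varepsilon<1/2$. We define a family $\mathcal F$ of competitors as follows.
\begin{itemize}
\item If $d\le(\log n)/(12K^2)$, then $\mathcal F$ consists of \emph{all} latent variable models of contrast $K$.
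\item Otherwise, $\mathcal F$ consists of those for which $\log W$ is uniformly within $1/d$ of a step function with at most $n^{1/2-\varepsilon}$ steps on each side.
\end{itemize}
The second case includes the mixed membership kernels $x^{\top}Ay$, with $A\in[1,K]^{r\times r}$ and any law on the simplex, whenever $(5Kd)^r\le n^{1/2-\varepsilon}$.

\smallskip
\begin{theorem}
\label{thLatent}
Let $G$ be drawn from any edge density such that $1/K\le np_v\le K$ for all $v$. Then
\begin{multline}
\E\Big(c(\MB)+\log\sup_{P\in\mathcal F}P(G)\Big)_+\\
\le Cn\big(I(V_S;V_T)+\log d\big),
\end{multline}
where $C$ depends only on $K$ and $\varepsilon$.
\end{theorem}
\begin{IEEEproof}
Deferred to the appendix.
\end{IEEEproof}
\smallskip

Some restriction is needed beyond logarithmic degree. Take $n$ equally likely positions on each side, with $W=K$ on the edges of $G$ and $W=1$ elsewhere. This model has evidence at least $n^{-2n}(K/(n^2+Km))^m$. For $n\log n\ll m\ll n^2$, it saves $(1-o(1))m\log K$ over the uniform code on every graph. When $p$ is uniform, no code saves anything on average.

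\subsection{Convergence Rate in Sparse Graphs}
When the graph comes from a member of $\mathcal F$, the comparison holds in both directions.

\smallskip
\begin{theorem}
\label{thRate}
There are constants $C$ and $d_0$, depending only on $K$ and $\varepsilon$, such that for every $P\in\mathcal F$ and $G$ drawn from $P$,
\begin{equation}
\label{eqRate}
\E\,\big|c(\MB)+\log P(G)\big|\le Cn\log d .
\end{equation}
Conversely, if $d\ge d_0$, every probability distribution $Q$ on multigraphs satisfies $\KL(P\|Q)\ge C^{-1}n\log d$ for some $P\in\mathcal F$.
\end{theorem}
\begin{IEEEproof}
Deferred to the appendix.
\end{IEEEproof}
\smallskip

Taking expectations gives a counterpart of \cite[Theorem 3]{Boulle} for growing graphs, with a rate:
\begin{equation}
0\le\frac{\E\,c(\MB)-H(G)}m\le C\,\frac{\log d}d .
\end{equation}
The entropy $H(G)$ of the whole graph takes the place of $mH(V_S,V_T)$.

For the counterpart of \cite[Theorem 4]{Boulle}, let $\hat P_0(G)$ be the largest likelihood of a density with independent ends. By Lemma~\ref{lemCriterion}, $c(M_\emptyset)=-\log\hat P_0(G)+\OO(n\log d)$. Hence
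\begin{equation}
\E\,\Big|c(M_\emptyset)-c(\MB)-\log\frac{P(G)}{\hat P_0(G)}\Big|\le Cn\log d .
\end{equation}
Up to this error, the compression gain is the log-likelihood ratio that would be computed by someone who knew the true kernel. In particular, it is $o(m)$ under independence as $d\to\infty$.

\section{Analysis of an Artificial Graph}
\label{secArtificial}

Algorithm~\ref{algRound} fits noise on purpose. We now show that the actual minimizer of the criterion can do so too.

Fix $0<\rho<1$. Let $n$ be a multiple of $r2^r$ with $n\ge8^r$, and let $m=rn$. Each source $i$ has a vector of tastes $x_i\in\{\pm1\}^r$. Each target $j$ has a topic $h_j\in[r]$ and a sign $\sigma_j=\pm1$. All vectors are used equally often, and so are all pairs $(h,\sigma)$. The edge density is
\begin{equation}
\label{eqExample}
p_{ij}=(1+\rho\,\sigma_j\,x_{i,h_j})/n^2 .
\end{equation}
Each taste of each source is thus observed about once, with noise.

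For a coclustering $M$, let $\hat I(M)$ be the mutual information of its table of edge counts. Let $I(M)$ be the mutual information of the same clusters under $p$.

\smallskip
\begin{theorem}
\label{thExample}
For the density (\ref{eqExample}), with probability tending to one as $r\to\infty$,
\begin{align}
c(M_\emptyset)-c(\MB)&\ge\rho^4m/11,\label{eqGain}\\
\hat I(\MB)&\ge\frac{\rho^4}{11}+\frac{I(\MB)}{2\rho^2}.\label{eqOver}
\end{align}
\end{theorem}
\begin{IEEEproof}
Deferred to the appendix.
\end{IEEEproof}
\smallskip

By (\ref{eqGain}), the method correctly finds that the graph has structure. By (\ref{eqOver}), at most a fraction $2\rho^2$ of the information displayed in its summary would be found again in new edges. The absence of over-fitting observed in the experiments of \cite{Boulle} therefore does not extend to all edge densities. The reliable quantity is the compression gain, with the prior terms included.

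\section{Conclusion}
\label{secConclusion}

We have shown that one hard coclustering, selected by a counting criterion with no user parameter, compresses a sparse graph nearly as well as Bayesian averaging over an arbitrary latent space. The loss per vertex is logarithmic in the degree and does not depend on the dimension. It has the same order as the cost of learning the degrees.

Several questions remain. The lower bound of Theorem~\ref{thRate} comes from the degree parameters, so the part of the loss that is due to hard assignment alone may be smaller still. Our construction uses the sampling noise of the edges, and we do not know whether a similar inequality holds for every individual graph. We have not optimized the constants. Finally, Algorithm~\ref{algRound} relies on exact posterior probabilities, and it would be useful to know how much of the gain a scalable search can reach.

\appendix[Proof of theorems]

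We use two standard facts \cite{Cover}. First, if $u$ counts $t_1,\dots,t_u$ have sum $t$ and empirical entropy $H$, then
\begin{equation}
\label{eqTypes}
\binom{t+u-1}{u-1}^{-1}e^{tH}\le\frac{t!}{t_1!\cdots t_u!}\le e^{tH}.
\end{equation}
Second, for distributions $\pi,\pi_0$ on a finite set and any real function $f$,
\begin{equation}
\label{eqDV}
\E_\pi f\le\KL(\pi\|\pi_0)+\log\E_{\pi_0}e^f .
\end{equation}

\subsection{Preliminary lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{lemCriterion}]
Apply (\ref{eqTypes}) to each multinomial coefficient of (\ref{eqMODL}), and compare with the first line of (\ref{eqL}). This gives the lower bound. It also shows that the multinomial terms add up to at most $L_G(z)$. For the other terms, $B(n,k)\le k^n$ and $\binom{m+k_E-1}{k_E-1}\le(m+1)^{k_E}$. On each side, the product of the remaining binomial coefficients counts degree sequences with given cluster totals. It is thus at most $\binom{m+n-1}{n-1}\le(e(d+1))^n$.
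\end{IEEEproof}
\smallskip

\begin{IEEEproof}[Proof of Lemma~\ref{lemEvidence}]
There are $J\le16^n$ pairs of label histograms on $S$ and $T$. Each pair defines a law $\pi$ on $[k]^V$ with independent labels. By (\ref{eqTypes}), the orbit of $z$ under permutations has at least $1/(J\pi(z))$ elements, where $\pi$ corresponds to the histograms of $z$. The prior probability of $z$ is therefore at most $J\sum_\pi\pi(z)$, and
\[
P(G)\le J^2\max_\pi\sum_z\pi(z)e^{-L_G(z)} .
\]
On each side, split a label of probability $u$ into $\lceil ku\rceil$ equally likely copies. This gives at most $2k$ labels, each of probability at most $1/k$. Since refinement does not increase $L_G$, the last sum is at most $k^{-2n}(2k)^{2n}Z_{2k}(G)$.
\end{IEEEproof}
\smallskip

The next lemma produces the tags. When one end of an edge is designated as its \emph{owner}, we call the other one its \emph{far end}.

\smallskip
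\begin{lemma}
\label{lemTags}
Let $b\le n^{1/4}$ be a positive integer, and consider a set of edges with distinct owners. There is a map $t:V\to[b]$, taking each value at most $5n/b$ times, such that these edges split into three kinds:
\begin{enumerate}
\item edges whose two ends have the same tag,
\item edges whose far ends lie in one set of at most $2\sqrt n$ vertices,
\item at most $4n^{3/4}$ other edges.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
At most $2\sqrt n$ vertices are the far end of more than $\sqrt n$ edges. Remove the edges with such a far end, which form the second kind. The remaining graph has degrees at most $\sqrt n+1$. Since the owners are distinct, each component consists of a spanning tree and at most one more edge.

Root the spanning trees. In a tree with more than $3n^{3/4}$ vertices, take a deepest vertex whose subtree has at least $n^{1/4}$ vertices. This subtree has at most $1+(\sqrt n+1)n^{1/4}\le3n^{3/4}$ vertices. Cut it off and repeat. After at most $2n^{3/4}$ cuts, all pieces have at most $3n^{3/4}$ vertices. Counting the extra edge of each component that was cut, at most $4n^{3/4}$ edges join different pieces.

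Give each piece in turn the tag that is least used so far. No tag is used more than $2n/b+3n^{3/4}\le5n/b$ times.
\end{IEEEproof}
\smallskip

Let $F$ be the field with $2^s$ elements, written as strings of $s$ bits. For $a\in F$ and $\tau=(\alpha,\beta)\in F^2$, let $g(a,\tau)$ be the number of leading zeros of $\alpha a+\beta$. For uniform $\tau$, the elements $\alpha a+\beta$ are uniform and pairwise independent. In particular,
\begin{equation}
\label{eqNorm}
\sum_{\tau\in F^2}2^{g(a,\tau)}=4^s(1+s/2)\quad\text{for all }a.
\end{equation}

\begin{lemma}
\label{lemHash}
Let $\lambda$ be a distribution on $F$, let $\tau$ be a random element of $F^2$ with any law, and let
\[
X=\min_{a:\lambda(a)>0}\big(\log_2(1/\lambda(a))-g(a,\tau)\big).
\]
Then $\E X_+\le C(1+\log4^s-H(\tau))$.
\end{lemma}

\begin{IEEEproof}
Suppose first that $\tau$ is uniform, and let $x\ge1$ be an integer. The set $A=\{a:\lambda(a)\ge2^{-s-1}\}$ has mass at least $1/2$. For $a\in A$, put $\ell_a=\lceil\log_2(1/\lambda(a))\rceil-x\le s$. We have $X\le x$ as soon as one of the events $g(a,\tau)\ge\ell_a$ occurs.

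This is certain if some $\ell_a\le0$. Otherwise the events are pairwise independent, and their probabilities $2^{-\ell_a}\ge\lambda(a)2^{x-1}$ add up to at least $2^{x-2}$. Chebyshev's inequality gives $\Pr(X>x)\le2^{2-x}$. Thus $\E\,2^{X_+/2}\le C$ for uniform $\tau$. The general case follows from (\ref{eqDV}).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thMain}}

For $n<2^{16}$, the claim follows from (\ref{eqUsual}). Assume that $n\ge2^{16}$, and put
\[
s=\lceil(\log_2k)/D\rceil,\qquad b=4^s\le4k^{2/D}\le n^{1/4}.
\]
We identify $[b]$ with $F^2$, and $[k]$ with a subset of $F^D$.

\smallskip
\emph{Step 1: reserved edges.}
The first $\lfloor m/2\rfloor$ edges are owned by their source, and the others by their target. A vertex is \emph{heavy} if it owns at least $D+1$ edges, and \emph{light} otherwise. The number $O_v$ of edges owned by $v$ is binomial with at least $m/3$ trials, so $\E\,2^{-O_v}\le e^{-mp_v/6}$. By Markov's inequality, the number $N$ of light vertices satisfies $\E N\le\nu$.

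Each heavy vertex reserves the first $D+1$ edges that it owns, and numbers them $0,\dots,D$. Let $G_2$ be the sequence of the $m_2\le2(D+1)n$ reserved edges, and let $G_1$ be the rest.

From now on we condition on all owners and on $G_1$. The far ends of the reserved edges form a vector $Y$. Its coordinates are independent, with law $p(\cdot|v)$ for an edge owned by $v$. The divergence of the law of $Y$ from the uniform law is therefore at most $2(D+1)n\kappa$. Define
\begin{equation}
\label{eqMu}
\mu(z)=k^{-2n}e^{-L_{G_1}(z)}/Z_k(G_1),\qquad z\in[k]^V.
\end{equation}

\emph{Step 2: evidence of the reserved edges.}
Since $L_G\ge L_{G_1}+L_{G_2}$, we have
\begin{equation}
\label{eqPsi}
Z_k(G)\le Z_k(G_1)\,n^{-2m_2}\,\Psi(Y),
\end{equation}
where $\Psi(Y)=n^{2m_2}\sum_z\mu(z)e^{-L_{G_2}(z)}$.

Fix $z$. The block density that attains $L_{G_2}(z)$ is determined by the cocluster counts and the degrees of $G_2$. As $Y$ varies, it takes at most $(m+1)^{k^2}4^{m_2+n}$ values. For any one density $q$, the inequality $nq_v\le e^{nq_v}$ gives
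\[
\sum_Y\prod_{e\in G_2}q_e=\prod_{v\text{ heavy}}q_v^{D+1}\le n^{-m_2}e^{2(D+1)n}.
\]
There are $n^{m_2}$ values of $Y$. The mean of $\Psi$ under the uniform law is thus at most $(m+1)^{k^2}e^{CDn}$. By (\ref{eqDV}),
\begin{equation}
\label{eqPsiMean}
\E\log(1+\Psi)\le CDn(1+\kappa)+k^2\log(m+1).
\end{equation}

\emph{Step 3: tags and labels.}
Reveal the edges numbered $0$ and apply Lemma~\ref{lemTags} to them. This fixes the tags. For a heavy vertex $v$ and $1\le l\le D$, let $\tau_{v,l}$ be the tag of the far end of its edge $l$. Given all that has been revealed, these variables are independent. Each tag is carried by at most $5n/b$ vertices, so $H(\tau_{v,l})\ge H(p(\cdot|v))-\log(5n/b)$. Equivalently,
\begin{equation}
\label{eqDeficit}
\log b-H(\tau_{v,l})\le\kappa_v+\log5 .
\end{equation}

We choose the digits $z_{v,l}\in F$ one at a time, in a fixed order. Let $\lambda_{v,l}$ be the law of this digit under $\mu$, given the digits already chosen.
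\begin{itemize}
\item If $v$ is light, choose a most likely digit. Its probability is at least $2^{-s}$.
\item If $v$ is heavy, choose a minimizer in Lemma~\ref{lemHash} for $\lambda_{v,l}$ and $\tau_{v,l}$. Call the minimum $X_{v,l}$.
\end{itemize}
Every chosen digit has positive conditional probability, so the result $z$ lies in $[k]^V$. With sums over heavy $v$ and $1\le l\le D$, put
\[
\Gamma=\log2\sum_{v,l}g(z_{v,l},\tau_{v,l}),\qquad \Xi=\sum_{v,l}(X_{v,l})_+ .
\]
The law $\lambda_{v,l}$ depends only on the earlier choices, so it is independent of $\tau_{v,l}$. Lemma~\ref{lemHash} and (\ref{eqDeficit}) give
\begin{equation}
\label{eqXi}
\E\,\Xi\le CDn(1+\kappa).
\end{equation}
By the chain rule, $\log(1/\mu(z))\le\Gamma+\Xi+NDs\log2$. In view of (\ref{eqMu}), this reads
\begin{multline}
\label{eqDebt}
L_{G_1}(z)+2n\log k\\ \le-\log Z_k(G_1)+\Gamma+\Xi+NDs\log2 .
\end{multline}

\emph{Step 4: the reserved edges repay $\Gamma$ and the tags.}
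Let $z'_v=(z_v,t_v)$. We divide the edges into classes. One class is $G_1$. The reserved edges are classified by the side of their owner, by their number and, for number $0$, by their kind in Lemma~\ref{lemTags}. This gives $2D+6$ reserved classes, each with at most $n$ edges. The empirical entropy $\eta$ of the class of an edge satisfies
\[
m\eta\le m_2+(2D+6)\,n(\log d+1)\le CDn\log d .
\]
Conditioning on the class lowers each of the three entropies in the first line of (\ref{eqL}) by at most $\eta$. Since also $L_{G_1}(z')\le L_{G_1}(z)$, we obtain
\begin{equation}
\label{eqSplit}
L_G(z')\le L_{G_1}(z)+\sum_{E\text{ reserved}}L_E(z')+CDn\log d .
\end{equation}

In a nonempty reserved class $E$, let $v$ and $w$ be the owner and the far end of a uniform edge. We have $\hat I(z'_v;z'_w)\ge\hat I(z'_v;t_w)$. The second line of (\ref{eqL}) then gives
\begin{align}
L_E(z')/|E|&\le\hat H(v)+\hat H(w|t_w)+\hat H(t_w|z'_v)\notag\\
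&\le2\log n+\log5-\log b+\hat H(t_w|z'_v).\label{eqClass}
\end{align}

Consider the edges numbered $0$. For the first kind, $t_w=t_v$, so the last entropy vanishes. For the second kind, (\ref{eqL}) directly gives $L_E(z')/|E|\le\log n+\log(2\sqrt n)$. Both kinds thus cost at most $2\log n+\log5-\log b$ per edge. The third kind costs at most $2\log n$ per edge, a total excess of at most $4n^{3/4}\log b\le4n$.

Consider now the edges numbered $l\ge1$. By (\ref{eqNorm}), the map
\[
\tau\mapsto\frac{2^{g(z_{v,l},\tau)}}{b(1+s/2)}
\]
is a probability distribution that depends on $v$ only through $z'_v$. A conditional entropy is at most the corresponding cross-entropy, so
\[
\hat H(t_w|z'_v)\le\log b+\log(1+s/2)-\frac{\log2}{|E|}\sum_{v}g(z_{v,l},\tau_{v,l}),
\]
where $v$ runs over the owners in $E$. We insert this in (\ref{eqClass}) and add up all reserved classes. There are $2n-N$ edges numbered $0$, hence
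\begin{multline}
\label{eqRefund}
\sum_{E\text{ reserved}}L_E(z')\le2m_2\log n-(2n-N)\log b\\-\Gamma+CDn\log(s+1).
\end{multline}

\emph{Step 5: conclusion.}
The labeling $z'$ defines at most $kb$ clusters on each side. By Lemma~\ref{lemCriterion},
\begin{multline*}
c(\MB)\le L_G(z')+2n\log k+2n\log b\\+k^2b^2\log(m+1)+Cn\log d .
\end{multline*}
We substitute (\ref{eqSplit}), (\ref{eqRefund}), (\ref{eqDebt}) and (\ref{eqPsi}). The terms $\Gamma$, $2n\log b$ and $2m_2\log n$ cancel, and we are left with
\begin{align*}
c(\MB)+\log Z_k(G)\le{}&\log(1+\Psi)+\Xi\\
&+N(Ds\log2+\log b)\\
&+CDn(\log d+\log(s+1))\\
&+k^2b^2\log(m+1).
\end{align*}
The right side is nonnegative. Moreover, $Ds\log2+\log b\le2\log k+CD$ and $k^2b^2\le16k^{2+4/D}$. Taking expectations with (\ref{eqPsiMean}), (\ref{eqXi}) and $\E N\le\nu\le2n$ proves the theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thLatent}}

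Constants may now depend on $K$ and $\varepsilon$. Each $\kappa_v$ exceeds the divergence of $p(\cdot|v)$ from the opposite marginal by at most $\log K$. On each side, the $p_v$-weighted mean of these divergences is $I(V_S;V_T)$. Since $1/n\le Kp_v$, we get
\[
\kappa\le K\,I(V_S;V_T)+\log K .
\]

We will choose $k$ and a constant $D\ge16$ such that $\log k\le Cd$, $k^{2+4/D}\log n\le Cn$, and
\begin{equation}
\label{eqReduce}
\E\Big(\log\sup_{P\in\mathcal F}P(G)-\log Z_k(G)\Big)_+\le Cn\log d .
\end{equation}
The first condition gives $\log\log3k\le C\log d$ and $\nu\log k\le Cnde^{-d/(6K)}\le Cn$. The second gives $k^{2+4/D}\log m\le Cn\log d$. The result then follows from Theorem~\ref{thMain}.

\smallskip
\emph{Case $d>(\log n)/(12K^2)$.}
Replacing $W$ by its step approximation changes each edge probability by a factor of at most $e^{2/d}$. It thus changes the evidence by a factor of at most $e^{2n}$. The new model is an exchangeable Bayesian blockmodel. Lemma~\ref{lemEvidence} gives (\ref{eqReduce}) with $k=2\lfloor n^{1/2-\varepsilon}\rfloor$. We take $D=\max(16,\lceil2/\varepsilon\rceil)$.

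\smallskip
\emph{Case $d\le(\log n)/(12K^2)$.}
We take $D=16$ and $k=\lceil e^{4K^2d}\rceil\le2n^{1/3}$. Fix $G$ and $P$. For a vector $x$ of positions, write
\[
w_{ij}=\theta_i\theta_jW(x_i,x_j),\qquad \Lambda=n^{-2}\sum_{i,j}w_{ij}\in[1,K].
\]
The likelihood of $G$ given $x$ is $q^x(G)=\prod_{(i,j)\in G}w_{ij}/(n^2\Lambda)$. For $0<\beta\le1$, let
\[
\Phi_\beta(x)=e^{m(1-\beta\Lambda)}\prod_{(i,j)\in G}\frac{\beta w_{ij}}{n^2}.
\]
Since $ye^{1-y}\le1$, we always have $\Phi_\beta(x)\le q^x(G)$. If $e^{-1/m}\le\beta\Lambda\le1$, then $\Phi_\beta(x)\ge q^x(G)/e$. Among the values $e^{-l/m}$ with $0\le l\le\lceil m\log K\rceil$, there is therefore a $\beta$ such that
\begin{equation}
\label{eqBeta}
P(G)\le Cm\,\E_x\Phi_\beta(x).
\end{equation}

For fixed target positions, $\Phi_\beta$ is a product $\prod_{i\in S}f_i(x_i)$. The ratio between two values of $f_i$ is at most $e^{u_i}$, where
\[
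u_v=m_v\log K+Kd .
\]
Let $\pi$ be the law of a source position, and let $\hat\pi$ be the empirical law of $k$ independent draws from $\pi$. The ratio $R_i=\int f_i\,d\hat\pi/\int f_i\,d\pi$ has mean $1$, has variance at most $e^{u_i}/k$, and is at least $e^{-u_i}$. Hence
\[
-\E\log R_i\le\E\frac1{R_i}-1=\E\frac{(R_i-1)^2}{R_i}\le\frac{e^{2u_i}}k .
\]
Also $-\log R_i\le u_i$. In all cases $-\E\log R_i\le\delta_i$, where
\[
\delta_v=1+u_v\mathbf 1\{u_v>2K^2d\}.
\]

Replacing $\pi$ by $\hat\pi$ multiplies $\E_x\Phi_\beta$ by an average of $\prod_iR_i$ over the target positions. The weights of this average do not depend on $\hat\pi$. By Jensen's inequality, the logarithm of the multiplier has mean at least $-\sum_{i\in S}\delta_i$. Fix a sample that attains this bound, and repeat the argument on the target side.

The positions are now uniform on a list of $k$ points on each side. They are described by a uniform $z\in[k]^V$, and $\Phi_\beta(x)\le q^x(G)\le e^{-L_G(z)}$. With (\ref{eqBeta}), this gives
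\[
\log P(G)\le\log Z_k(G)+\log(Cm)+\sum_{v\in V}\delta_v .
\]
The right side does not depend on $P$.

It remains to average over $G$. The degree $m_v$ is binomial with mean at most $Kd$, so $\E e^{u_v}\le e^{Kd+Kd(K-1)}=e^{K^2d}$. Since $ue^{-u}$ decreases for $u\ge1$, we get $\E\delta_v\le1+2K^2d\,e^{-K^2d}\le2$. This proves (\ref{eqReduce}). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thRate}}

Given the positions, the edge density satisfies $1/K\le n^2p_{ij}\le K$. Thus $1/K\le np_v\le K$ and $I(V_S;V_T)\le\log K$. Theorem~\ref{thLatent}, applied conditionally on the positions, bounds the positive part of $c(\MB)+\log P(G)$. For the negative part, $y_+\le e^y$ gives
\[
\E\big(-c(\MB)-\log P(G)\big)_+\le\sum_Ge^{-c(\MB)}\le1 .
\]
This proves (\ref{eqRate}).

For the converse, take $W=1$ and unit target weights. Group the sources into $\lfloor n/2\rfloor$ pairs with weights $1+U_l$ and $K-U_l$, where the $U_l$ are independent and uniform on $[0,K-1]$. A leftover source has weight $1$. These models belong to $\mathcal F$, and their total source weight does not depend on $U$.

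The degree of the first vertex of pair $l$ gives an unbiased estimator of $U_l$ with variance at most $K^2/d$. The Gaussian law maximizes entropy for a given variance, so
\[
I(U_l;G)\ge\log(K-1)-\tfrac12\log(2\pi eK^2/d).
\]
By independence, $I(U;G)\ge\lfloor n/2\rfloor(\frac12\log d-C)$. For every $Q$, the mean of $\KL(P\|Q)$ over $U$ is at least $I(U;G)$. This proves the claim for large enough $d_0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thExample}}

Let $\varphi(u)=\frac12[(1+u)\log(1+u)+(1-u)\log(1-u)]$. This is a power series in $u^2$ with nonnegative coefficients and first term $u^2/2$. Hence $\varphi(u)\ge u^2/2$ and $\varphi(\rho u)\le\rho^2\varphi(u)$.

Let $P$ be the evidence of the model with kernel $1+\rho\sigma x_h$ and independent uniform positions. Keep only the term in which the targets have their true positions. The normalizing constant is then $n^2$, whatever the source positions. Therefore
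\[
P(G)\ge(2r)^{-n}n^{-2m}\prod_{i\in S,\,h\in[r]}R_{ih},
\]
where
\[
R_{ih}=\frac12\sum_{\xi=\pm1}\ \prod_{(i,j)\in G:\,h_j=h}(1+\rho\,\xi\,\sigma_j).
\]

Condition on the number of edges in the cell $(i,h)$. The factor $R_{ih}$ is unchanged when all signs are flipped. So $\E\log R_{ih}$ is the divergence of the mixture law of these signs from the uniform law, and is nonnegative. For a cell with two edges, it equals $\varphi(\rho^2)\ge\rho^4/2$. There are $m$ equally likely cells, and each has two edges with probability $1/(2e)+o(1)$. Thus
\[
\E\sum_{i,h}\log R_{ih}\ge\big(\rho^4/(4e)-o(1)\big)m .
\]
Replacing one edge changes this sum by at most $2\log(1/(1-\rho))$. Its variance is $\OO(m)$ by the Efron--Stein inequality.

Apply Lemma~\ref{lemEvidence} with $2^r$ labels, and Theorem~\ref{thMain} with $k=2^{r+1}$ and $D=16$. Here $\kappa\le\log2$, $\nu\le Cne^{-r/6}$ and $k\le2n^{1/3}$, so the right side of (\ref{eqMain}) is $\OO(n\log r)=o(m)$. With probability tending to one,
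\begin{equation}
\label{eqUpper}
c(\MB)\le2m\log n-\big(\rho^4/(4e)-o(1)\big)m .
\end{equation}

The marginals of $p$ are uniform. Each empirical marginal has a divergence from the uniform law of mean at most $(n-1)/m$, by comparison with the chi-square statistic. Hence $\hat H(i)+\hat H(j)=2\log n-o(1)$ in probability. Also, with $k'=\lceil\sqrt{k_S}\rceil$ and $n$ large,
\[
\log B(n,k_S)\ge n\log k'-\log k'!\ge\tfrac n2\log k_S-n .
\]
By Lemma~\ref{lemCriterion} and (\ref{eqL}), with probability tending to one, all models $M$ satisfy
\begin{equation}
\label{eqLower}
\frac{c(M)}m\ge2\log n-\hat I(M)+\frac{\log k_S}{2r}-o(1).
\end{equation}
Since $4e<11$, (\ref{eqUpper}) and (\ref{eqLower}) for $M_\emptyset$ give (\ref{eqGain}). For $\MB$, they give
\begin{equation}
\label{eqHat}
\hat I(\MB)\ge\frac{\rho^4}{11}+\frac{\log k_S}{2r}.
\end{equation}

Finally, fix any coclustering $M$. Let $A$ be the cluster of a uniform source, and let $x$ be its vector of tastes. The coordinates of $x$ are independent uniform signs. By data processing,
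\begin{align*}
I(M)\le I(A;V_T)&=\frac1r\sum_{h=1}^r\E\,\varphi\big(\rho\,\E[x_h|A]\big)\\
&\le\frac{\rho^2}r\sum_{h=1}^rI(x_h;A)\le\frac{\rho^2\log k_S}r .
\end{align*}
Combining this with (\ref{eqHat}) proves (\ref{eqOver}). \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Airoldi} E.~Airoldi, D.~Blei, S.~Fienberg, and E.~Xing, ``Mixed membership stochastic blockmodels,'' \emph{J. Mach. Learn. Res.}, vol.~9, 2008.
\bibitem{Hoff} P.~Hoff, A.~Raftery, and M.~Handcock, ``Latent space approaches to social network analysis,'' \emph{J. Amer. Statist. Assoc.}, vol.~97, 2002.
\bibitem{Boulle} M.~Boull\'e, ``Universal approximation of edge density in large graphs,'' arXiv:1508.01340, 2015.
\bibitem{Karrer} B.~Karrer and M.~Newman, ``Stochastic blockmodels and community structure in networks,'' \emph{Phys. Rev. E}, vol.~83, 2011.
\bibitem{Biernacki} C.~Biernacki, G.~Celeux, and G.~Govaert, ``Assessing a mixture model for clustering with the integrated completed likelihood,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~22, 2000.
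\bibitem{Come} E.~C\^ome and P.~Latouche, ``Model selection and clustering in stochastic block models based on the exact integrated complete data likelihood,'' \emph{Statistical Modelling}, vol.~15, 2015.
\bibitem{Bickel} P.~Bickel, D.~Choi, X.~Chang, and H.~Zhang, ``Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels,'' \emph{Ann. Statist.}, vol.~41, 2013.
\bibitem{Mariadassou} M.~Mariadassou and C.~Matias, ``Convergence of the groups posterior distribution in latent or stochastic block models,'' \emph{Bernoulli}, vol.~21, 2015.
\bibitem{Choi} D.~Choi and P.~Wolfe, ``Co-clustering separately exchangeable network data,'' \emph{Ann. Statist.}, vol.~42, 2014.
\bibitem{Gao} C.~Gao, Y.~Lu, and H.~Zhou, ``Rate-optimal graphon estimation,'' \emph{Ann. Statist.}, vol.~43, 2015.
\bibitem{Klopp} O.~Klopp, A.~Tsybakov, and N.~Verzelen, ``Oracle inequalities for network models and sparse graphon estimation,'' \emph{Ann. Statist.}, vol.~45, 2017.
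\bibitem{Peixoto13} T.~Peixoto, ``Parsimonious module inference in large networks,'' \emph{Phys. Rev. Lett.}, vol.~110, 2013.
\bibitem{Peixoto17} T.~Peixoto, ``Nonparametric Bayesian inference of the microcanonical stochastic block model,'' \emph{Phys. Rev. E}, vol.~95, 2017.
\bibitem{Peixoto15} T.~Peixoto, ``Model selection and hypothesis testing for large-scale network models with overlapping groups,'' \emph{Phys. Rev. X}, vol.~5, 2015.
\bibitem{Kirkley} T.~Peixoto and A.~Kirkley, ``Implicit models, latent compression, intrinsic biases, and cheap lunches in community detection,'' \emph{Phys. Rev. E}, vol.~108, 2023.
\bibitem{Bhatt} A.~Bhatt, Z.~Wang, C.~Wang, and L.~Wang, ``Universal graph compression: Stochastic block models,'' arXiv:2006.02643, 2020.
\bibitem{Delgosha} P.~Delgosha and V.~Anantharam, ``A universal lossless compression method applicable to sparse graphs and heavy-tailed sparse graphs,'' arXiv:2107.08350, 2021.
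\bibitem{WallaceFreeman} C.~Wallace and P.~Freeman, ``Estimation and inference by compact coding,'' \emph{J. Roy. Statist. Soc. B}, vol.~49, 1987.
\bibitem{Barron} A.~Barron and T.~Cover, ``Minimum complexity density estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.
\bibitem{Li} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{Wallace} C.~Wallace, ``Classification by minimum-message-length inference,'' in \emph{Advances in Computing and Information (ICCI)}, 1990.
\bibitem{Hinton} G.~Hinton and D.~van Camp, ``Keeping the neural networks simple by minimizing the description length of the weights,'' in \emph{Proc. COLT}, 1993.
\bibitem{Hazan} T.~Hazan and T.~Jaakkola, ``On the partition function and random maximum a-posteriori perturbations,'' in \emph{Proc. ICML}, 2012.
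\bibitem{Ermon} S.~Ermon, C.~Gomes, A.~Sabharwal, and B.~Selman, ``Taming the curse of dimensionality: Discrete integration by hashing and optimization,'' in \emph{Proc. ICML}, 2013.
\bibitem{Han} T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{Cover} T.~Cover and J.~Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}

\end{document}
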